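# The Cost of Model-Free State Aggregation in Minimax Reinforcement Learning with Random Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many trials and how much memory are needed to attain the error bound for minimax state aggregation without a model. The system has $N$ states in $M\ge2$ equal cells, $A\ge2$ controls and costs in $[0,1]$. Every possible outcome has probability at least $p\le 1/2$, and every trial starts at a uniformly random state. The answer is governed by an integer $D=D(A,p)$, the sign degree of one minimax backup. When all parameters except $N$ are fixed, including a tolerance below $1/2$, the least number of trials is $\Theta(N^{1-1/D})$. For $n$ trials, from a constant multiple of this number up to $N/2$, the least memory is $\Theta((N/n)^{D-1}\log(N/n))$ bits. The lower bounds hold even when the optimal cost-to-go is constant on every cell. For fixed $p<1/2$, $D$ grows only logarithmically with $A$. For the expected cost criterion, with $p<1/2$, a perfect partition and a small tolerance, the same laws hold with $A$ in place of $D$.

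## 1 Introduction

Minimax Dynamic Programming (DP) judges a policy by the largest discounted cost that it can incur. Learning under this criterion goes back to Heger [6]. For large problems, Chakravorty and Hyland [1] partition the $N$ states into $M$ cells and keep one number per cell. If the optimal cost-to-go $J^*$ varies by at most $\epsilon$ within each cell, their Proposition 5.2 gives an estimate $\bar J$ with

$$\|\bar J-J^*\|_\infty\le\frac{\epsilon}{1-\beta},\tag{1.1}$$

where $\beta$ is the discount factor. The algorithm behind (1.1) uses the model. They show by example that their aggregated actor-critic algorithm has no such guarantee, and they remark that the treatment leading to (1.1) extends easily to the model-free case. We ask what such an extension must cost.

To see the difficulty, consider a large cell whose states have two controls, both leading to a cost-free goal. In one system, control 1 costs 0 and control 2 costs 1 at half of the states, and the reverse holds at the other half. In a second system, every control costs 0 or 1 according to a fair coin. On the cell, $J^*=0$ in the first system and $J^*=1$ in the second, so $\epsilon=0$ in both. The cell label and the costs do not distinguish the systems. The learner has to meet the same state twice and remember what happened the first time. With more controls, two meetings may not be enough.

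Our main contribution is to identify the exact number $D$ of meetings required, and to derive the resulting trade-off. With equal cells and uniformly random initial states, the conditions on $n\le N/2$ trials and $s$ bits of memory are

$$n\gtrsim M^{1/D}N^{1-1/D},\qquad s\gtrsim M\,(N/n)^{D-1}\log(N/n).\tag{1.2}$$

When $D\ge 2$, they are necessary for any error below $1/2$, even if $\epsilon=0$. They are sufficient for (1.1) within a tolerance $\delta$, up to factors independent of $N$ and polylogarithmic in $M$. Thus the remark in [1] is right about the attainable error. However, a learner with a bounded number of bits per cell needs $\Omega(N)$ trials, whereas with a model the number of states visited need not depend on $N$.

The probabilistic form of (1.1) is due to Tsitsiklis and Van Roy [15], and Li and Bertsekas [9] extend it to soft aggregation. Learning guarantees independent of $N$ are known when the optimal Q-factors are nearly constant on cells [4]. They are also known under suitable assumptions on the optimal values when the simulator can return to a state at will [10, 16]. Lower bounds polynomial in $N$ are known for offline learning with general function classes [5]. We know of no earlier matching bounds for aggregation that preserves only the optimal cost-to-go, under either criterion.

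Several tools come from elsewhere. Matching moments to obtain sample bounds of the form $N^{1-1/k}$ appears in [12]. Trade-offs of the form $sn\gtrsim N$, which correspond to $D=2$, appear in distribution testing and cryptography [2, 3, 13]. The use of the chain rule on successive memory states follows [7, 13]. Our argument reaches every $D$ by conditioning on the future initial states. The integer $D$ is a continuous analogue of the threshold degree of the AND-OR function of Minsky and Papert [11]. Our estimates of it adapt the Chebyshev construction of [8] and the correction of a product measure used in [14].

Section 2 defines the learning problem and the sign degree. Section 3 gives the algorithm. Section 4 works through an example. Section 5 proves the lower bounds and compares the minimax and expected cost criteria.

## 2 The Minimax Operator and its Sign Degree

Let $S=\{1,\dots,N\}$ be the state space, let $\{1,\dots,A\}$ be the controls, with $A\ge2$, and let $0<\beta<1$. Write $H=1/(1-\beta)$. Control $u$ at state $x$ produces a random **outcome** $(c,y)$, consisting of a cost $c\in[0,1]$ and a next state $y$. Its law depends only on $(x,u)$. Let $\Gamma(x,u)$ be the set of possible outcomes. The optimal cost-to-go $J^*$ is the fixed point of

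$$TJ(x)=\min_u\ \max_{(c,y)\in\Gamma(x,u)}\{c+\beta J(y)\}.\tag{2.1}$$

The operator $T$ is monotone and is a $\beta$-contraction in the sup norm.

$\mathcal A$ **2.1** *Every outcome in $\Gamma(x,u)$ has probability at least $p>0$.*

$\mathcal A$ **2.2** *The states are partitioned into $M\ge2$ known cells $S_1,\dots,S_M$ of equal size.*

The first assumption makes quantitative the positivity assumptions of [1]. We identify a vector $\bar J\in\Re^M$ with the function on $S$ that equals $\bar J_j$ on $S_j$. Put

$$\epsilon=\max_j\max_{x,x'\in S_j}|J^*(x)-J^*(x')|.$$

The partition is **perfect** if $\epsilon=0$.

**Definition 2.1** *A learner with $n$ trials and $s$ bits operates as follows. Each trial starts at an independent, uniformly random state. The learner observes the actual states and costs, chooses the controls, and decides when the trial ends. After trial $t$ it retains only a word $m_t\in\{0,1\}^s$, and its output is computed from $m_n$. The trial number, a random seed and all computation within a trial are free.*

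Uniformly random starts are also used in the experiment of [1].

**Definition 2.2** *A learner is $\delta$-accurate if, on every system satisfying $\mathcal A$2.1 and $\mathcal A$2.2, its output satisfies $\|\bar J-J^*\|_\infty\le \epsilon H+\delta$ with probability at least $2/3$.*

For comparison, suppose that $T$ is known. The algorithm of [1] replaces $\bar J_j$ by $\max\{\bar J_j,T\bar J(x)\}$ on visiting $x\in S_j$. Started at zero, it stays below its limit, which satisfies (1.1). Each time all cells have been visited again, the deficit $e=\max_x(J^*-\bar J)(x)$ becomes at most $\beta e+\epsilon$. Hence the number of random states it needs for $\delta$-accuracy is independent of $N$.

We now express a backup through probabilities that can be sampled. Given $J$ and a threshold $\tau$, let

$$\rho_x(u)=\Pr\{c+\beta J(y)>\tau\mid x,u\}.\tag{2.2}$$

By $\mathcal A$2.1, this number lies in $I_p=\{0,1\}\cup[p,1-p]$, where the interval is empty if $p>1/2$. Define the compact sets

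$$K_0=\{\rho\in I_p^A:\min_u\rho_u=0\},\qquad K_1=I_p^A\setminus K_0.$$

Then $TJ(x)>\tau$ if and only if $\rho_x\in K_1$.

**Definition 2.3** *The sign degree $D=D(A,p)$ is the least total degree of a real polynomial that is negative on $K_0$ and positive on $K_1$.*

The polynomial $\prod_u\rho_u-p^A/2$ shows that $D\le A$. The next proposition gives the dual description of $D$.

**Proposition 2.1** *There are finitely supported probability laws $\nu_0$ on $K_0$ and $\nu_1$ on $K_1$ whose moments of total degree less than $D$ agree.*

**Proof:** Map $\rho$ to the vector of its monomials of degree less than $D$. The convex hulls of the images of $K_0$ and $K_1$ are compact. If they were disjoint, a strictly separating hyperplane would contradict the minimality of $D$. A common point is a finite convex combination from each image, and these combinations define $\nu_0$ and $\nu_1$.

q.e.d.

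**Proposition 2.2**

*(a) If $p>1/2$, then $D=1$. If $p=1/2$, then $D=2$. If $p<1/2$, then $2\le D\le A$.*

*(b) Let $p<1/2$ and $g=\operatorname{arccosh}(1/(1-2p))$. Then $D\le1+\lceil g^{-1}\ln 4A\rceil$. Moreover, $D>k$ for every integer $1\le k<A$ such that $(k+1)\sinh^2(kg/2)\le A$.*

*(c) If $p\le1/(2A^2)$, then $D=A$. For fixed $p<1/2$ and $A\to\infty$, $D=g^{-1}\ln A+O(\ln\ln A)$.*

**Proof:** See appendix.

The case $p>1/2$ is that of deterministic systems.

## 3 Model-Free State Aggregation

In this section, we construct a $\delta$-accurate learner that uses only the first transition of each trial. It averages a separating polynomial over a cell, and never needs to determine the backup at any one state.

Choose a polynomial $f$ of degree $D$ as in Definition 2.3, scaled so that the absolute values of its coefficients sum to one. By compactness, $|f|\ge\kappa$ on $I_p^A$ for some $\kappa=\kappa(A,p)>0$. Fix

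$$(M/N)^{1/D}\le r\le1,\tag{3.1}$$

and in each cell fix a set $W_j$ of $\lfloor r^{-D}\rfloor$ states.

Suppose that a vector $\bar J$ and thresholds $\tau_1,\dots,\tau_M$ are given. A **round** consists of $D$ stages of $\lceil rN\rceil$ trials each. A state *occurs* in a stage if some trial of that stage starts there. All cells are treated simultaneously.

**One Round:**

1) When $x\in W_j$ first occurs in stage 1, open a record for it. Draw a monomial $\rho_{u_1}\cdots\rho_{u_h}$ of $f$, where $h\le D$, with probability equal to the absolute value of its coefficient. Set the score of $x$ to the sign of that coefficient. If cell $j$ calls for more than $2^{D+4}r^{1-D}$ records, abandon that cell for the round.

2) At the first occurrence of a recorded state in stage $i$, for $1\le i\le h$, apply $u_i$. Multiply its score by the indicator of $c+\beta\bar J(y)>\tau_j$.

3) Each cell reports the score of its lowest-numbered recorded state that occurred in all $D$ stages. It reports 0 if there is no such state or if it was abandoned.

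**Proposition 3.1** *Put $\kappa'=2^{-D-3}\kappa$. If $T\bar J>\tau_j$ throughout $S_j$, the report of cell $j$ has mean at least $\kappa'$. If $T\bar J\le\tau_j$ throughout $S_j$, it has mean at most $-\kappa'$.*

**Proof:** A given state occurs in a given stage with probability $\lambda=1-(1-1/N)^{\lceil rN\rceil}$. Since $1/N\le r\le 1$, we have $r/2\le\lambda\le2r$. Two distinct states both occur with probability at most $\lambda^2$, because $1-2/N\le(1-1/N)^2$.

Let $Z$ count the states of $W_j$ that occur in all stages. The stages are independent, so

$$\mu:=EZ=|W_j|\lambda^D\ge2^{-D-1},\qquad EZ^2\le\mu+\mu^2.$$

It follows that $\Pr\{Z>0\}\ge\mu/(1+\mu)\ge2^{-D-2}$. The expected number of records called for is at most $2r^{1-D}$. By Markov's inequality, the cell is abandoned with probability at most $2^{-D-3}$. Hence step 3 selects a state with probability at least $2^{-D-3}$.

The selection depends only on the initial states. Given these, the selected state $x$ has expected score $f(\rho_x)$, with $\rho_x$ as in (2.2). This is at least $\kappa$ in the first case and at most $-\kappa$ in the second.

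q.e.d.

**Proposition 3.2** *Let $0<\delta<1$ and $\ell=\ln(2MH/\delta)$. Under $\mathcal A$2.1 and $\mathcal A$2.2, for every $r$ satisfying (3.1) there is a $\delta$-accurate learner with*

$$n\le CH\ell^3\,rN,\qquad s\le CM\big(r^{1-D}\ln(2/r)+\ell\big),\tag{3.2}$$

*where $C$ depends only on $A$ and $p$. The learner need not know $\epsilon$.*

**Proof:** Put

$$R_1=\lceil H\ln(2H/\delta)\rceil,\quad R_2=\lceil\log_2(2H^2/\delta)\rceil,\quad L=\lceil2(\kappa')^{-2}\ln(3MR_1R_2)\rceil.$$

A *test* runs $L$ rounds. It declares a cell high if the sum of its reports is positive, and low otherwise. Call the answer wrong if it is high although $T\bar J\le\tau_j$ throughout the cell, or low although $T\bar J>\tau_j$ throughout the cell. By Proposition 3.1 and Hoeffding's inequality, each answer is wrong with probability at most $1/(3MR_1R_2)$, conditionally on all earlier tests.

Start with $\bar J=0$ and perform $R_1$ updates. In each update, give every cell the interval $[a_j,b_j]=[0,H]$ and perform $R_2$ tests, using the current midpoints as thresholds. The midpoint replaces $a_j$ after a high answer and $b_j$ after a low answer. At the end of the update, replace $\bar J_j$ by $a_j$.

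With probability at least $2/3$, no answer is wrong. In that event each bisection preserves

$$a_j\le\max_{S_j}T\bar J,\qquad b_j\ge\min_{S_j}T\bar J.$$

The final interval has length at most $\delta/(2H)$, so

$$\min_{S_j}T\bar J-\frac{\delta}{2H}\le a_j\le\max_{S_j}T\bar J.\tag{3.3}$$

Let $e=\|\bar J-J^*\|_\infty$ before the update. For $x,x'$ in one cell, $|T\bar J(x')-J^*(x)|\le\beta e+\epsilon$. By (3.3), the error after the update is at most $\beta e+\epsilon+\delta/(2H)$. The final error is therefore at most

$$\beta^{R_1}H+\epsilon H+\delta/2\le\epsilon H+\delta.$$

The number of trials is $R_1R_2LD\lceil rN\rceil$. A record holds an index in $W_j$, a monomial, a score and the stages in which the state has occurred. This takes $O(\ln(2/r))$ bits for fixed $A$ and $p$. Each cell needs a further $O(R_2+\log L)$ bits for its value, interval and sum of reports. This gives (3.2).

q.e.d.

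For deterministic systems $D=1$, and $r=M/N$ gives a number of trials independent of $N$.

## 4 A Numerical Example

Consider three controls and $p=0.1$. At each state of a cell, control $u$ leads to the goal and costs 1 with probability $\rho_u$, and 0 otherwise. The vector $\rho$ is drawn once for each state, from one of two laws.

Under $\nu_1$, the coordinates are independent. Each equals $0.1$ with probability $0.9$, and $0.9$ with probability $0.1$. Every control can cost 1, so $J^*=1$ at every state of the cell.

Under $\nu_0$, a uniformly chosen set of zero, one or two coordinates equals $0.5$, and the rest equal 0. The three set sizes have probabilities $0.3088$, $0.3024$ and $0.3888$. Every state has a safe control, so $J^*=0$ at every state of the cell.

Under both laws,

$$E\rho_u=0.18,\qquad E\rho_u^2=0.09,\qquad E\rho_u\rho_v=0.0324\quad(u\ne v).\tag{4.1}$$

Two visits to a state therefore carry no information about which law was used, however the controls are chosen. It follows that $D(3,0.1)=3$.

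Take $N=10^{12}$ and $M=10^3$. By Proposition 5.1 below, every learner needs more than $10^8$ trials to guarantee an error below $1/2$ with probability $2/3$. A learner limited to one 64-bit number for each cell and control needs more than $9\times10^9$ trials.

## 5 Lower Bounds on Trials and Memory

In this section, we turn agreement of moments into a lower bound for all learners.

Let $\nu_0,\nu_1$ be finitely supported laws on $I_p^A$. Given $\theta\in\{0,1\}^{M-1}$, define a **planted system** as follows. The states of $S_M$ are absorbing and cost-free, and one of them is a fixed goal. For $j<M$, each $x\in S_j$ independently receives a **row** $z_x\sim\nu_{\theta_j}$. Control $u$ takes $x$ to the goal, at cost 1 with probability $z_x(u)$ and at cost 0 otherwise. For uniformity of notation, the states of $S_M$ receive independent rows from $\nu_0$, which have no effect. Every planted system satisfies $\mathcal A$2.1.

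**Proposition 5.1** *Suppose that $\nu_0$ and $\nu_1$ have the same moments of total degree less than $d$, where $d\ge2$. Let $\theta$ be uniform. If a learner recovers $\theta$ from the planted system with probability at least $2/3$, then*

$$n\ge\tfrac18\,M^{1/d}N^{1-1/d}.\tag{5.1}$$

*If also $n\le N/2$, then*

$$s\ge M\,(N/n)^{d-1}\max\Big\{\tfrac1{56},\ c_0\ln(N/n)\Big\},\tag{5.2}$$

*where $c_0>0$ depends only on $\nu_0$ and $\nu_1$.*

**Proof:** Since $M\le N$, (5.1) is immediate when $n>N/2$. Assume $1\le n\le N/2$ and put $r=n/N$. Fix $\theta$ and the learner's seed for now.

Only the first transition of a trial is informative. Thus in trial $t$ the learner sees the initial state $x_t$, chooses $u_t$ from $(m_{t-1},x_t)$, observes one cost $c_t\in\{0,1\}$, and computes $m_t$. Let $\mathbb P$ denote the law of this experiment, including the rows.

*A reference experiment.* Define $\mathbb Q$ by drawing all the initial states in advance and making one change. Just before trial $t$, if $x_t$ appears at least $d-1$ times in $x_t,\dots,x_n$, its row is redrawn from its original law. Each drawn row is then used in at most $d-1$ trials.

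Fix the initial states and a sequence of costs. These determine the controls. Under $\mathbb Q$, the probability of that sequence is a product over the drawn rows. The factor of a row $z$ belonging to a state outside $S_M$ is

$$E\prod_{t\text{ using }z}z(u_t)^{c_t}\big(1-z(u_t)\big)^{1-c_t}.$$

This is the mean of a polynomial of degree less than $d$, so it is the same for $\nu_0$ and $\nu_1$. Hence the law of $m_n$ under $\mathbb Q$ does not depend on $\theta$.

*Comparison of the experiments.* Let $F_t$ be the set of states that appear at least once and at most $d-2$ times in $x_{t+1},\dots,x_n$. Let $o_t$ be the row of $x_t$ during trial $t$, and put

$$Y_t=\big(m_t;\ x_{t+1},\dots,x_n;\ \text{the rows of the states in }F_t\text{ after trial }t\big).$$

The law of $Y_0$ is the same in both experiments, and $Y_n=m_n$. Since $F_t\subseteq F_{t-1}\cup\{x_t\}$, both experiments obtain $Y_t$ from $(Y_{t-1},o_t)$ by the same random rule. Write KL for relative entropy, in natural units. Data processing and the chain rule give

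$$\mathrm{KL}(\mathbb P_{Y_t}\|\mathbb Q_{Y_t})\le \mathrm{KL}(\mathbb P_{Y_{t-1}}\|\mathbb Q_{Y_{t-1}})+E_{\mathbb P}\,\mathrm{KL}(\mathbb P_{o_t|Y_{t-1}}\|\mathbb Q_{o_t|Y_{t-1}}).\tag{5.3}$$

To bound the last term, fix $x_t,\dots,x_n$, and write $x=x_t$ and $F=F_{t-1}$.

If $x\in F$, then $o_t$ is the same component of $Y_{t-1}$ in both experiments, and the contribution is zero.

If $x\notin F$, then $o_t$ is a fresh draw under $\mathbb Q$ and equals $z_x$ under $\mathbb P$. Under $\mathbb P$, the rows and $m_{t-1}$ are jointly independent of $x_t,\dots,x_n$, and $z_x$ is independent of $z_F=(z_y)_{y\in F}$. The contribution is therefore the mutual information $I(z_x;m_{t-1}\mid z_F)$, computed for the fixed state $x$ and the fixed set $F$.

Proposition A.1 in the appendix shows that, for every fixed $F$,

$$\sum_{x\notin F}I(z_x;m_{t-1}\mid z_F)\le B:=\min\Big\{n\ln2,\ s\ln2,\ \frac{C_0(s+1)}{\ln(1/r)}\Big\}.\tag{5.4}$$

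Given $F_{t-1}=F$ and $x_t\notin F$, symmetry makes $x_t$ uniform on $S\setminus F$. This set has at least $N/2$ elements. Moreover, $x_t\notin F_{t-1}$ requires at least $d-2$ later appearances of $x_t$, an event of probability at most $\binom{n-t}{d-2}N^{2-d}$. Summing (5.3) over $t$, we obtain

$$\mathrm{KL}(\mathbb P_{m_n}\|\mathbb Q_{m_n})\le\frac{2B}{N}\binom{n}{d-1}N^{2-d}\le2Br^{d-1}.\tag{5.5}$$

*Recovery of $\theta$.* Now let $\theta$ and the seed be random. Averaging (5.5) gives the same bound for the joint laws of $\theta$, the seed and $m_n$. Recovery has probability at least $2/3$ under $\mathbb P$ and at most $2^{1-M}$ under $\mathbb Q$. With kl denoting binary relative entropy, data processing gives

$$2Br^{d-1}\ge\mathrm{kl}(2/3\,\|\,2^{1-M})\ge M/40.\tag{5.6}$$

For $M=2$, the middle term exceeds $0.056$. For $M\ge3$, it is at least $(\frac23(M-1)-1)\ln2$. This verifies the last inequality.

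Since $80\ln2<56$, the first entry of $B$ gives $n^d\ge MN^{d-1}/56$, which implies (5.1). The second entry gives $s\ge Mr^{1-d}/56$, and in particular $s\ge1$. The third entry, with $s+1\le2s$, gives the remaining part of (5.2).

q.e.d.

We can now state the main result.

**Proposition 5.2** *Assume $\mathcal A$2.1 and $\mathcal A$2.2, with $p\le1/2$, and let $0<\delta<1/2$. Every $\delta$-accurate learner satisfies (5.1), and (5.2) when $n\le N/2$, with $d=D$. This holds even if accuracy is required only for perfect partitions. For fixed $A,p,M,\beta,\delta$, there is consequently a constant $C'$ such that:*

*(a) With unlimited memory, the least number of trials of a $\delta$-accurate learner is $\Theta(N^{1-1/D})$.*

*(b) For $C'N^{1-1/D}\le n\le N/2$, the least memory of a $\delta$-accurate learner with $n$ trials is*

$$s=\Theta\big((N/n)^{D-1}\ln(N/n)\big).\tag{5.7}$$

**Proof:** By Proposition 2.2, $D\ge2$. Use the laws of Proposition 2.1 in the planted system. For $x\in S_j$ with $j<M$,

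$$J^*(x)=\min_u\mathbf 1\{z_x(u)>0\}=\theta_j,$$

and $J^*=0$ on $S_M$. The partition is perfect, so rounding the output of a $\delta$-accurate learner recovers $\theta$. Proposition 5.1 gives the lower bounds.

For the upper bound in (a), take $r=(M/N)^{1/D}$ in Proposition 3.2. For (b), take $r=n/(CH\ell^3N)$, where we may assume $C\ge1$. This satisfies (3.1) when $C'$ is large enough.

q.e.d.

The sign degree is also the exact amount of repetition that a simulator must allow in order to remove the dependence on $N$.

**Proposition 5.3** *In the setting of Proposition 5.2, let each trial run up to $k$ trajectories from its initial state, with $k$ fixed. If $k\ge D$, a number of trials independent of $N$ suffices. If $k<D$, statements (a) and (b) hold with $\lceil D/k\rceil$ in place of $D$.*

**Proof:** Put $d=\lceil D/k\rceil$. Each occurrence of a recorded state now supplies up to $k$ factors of its monomial. A round therefore needs only $d$ stages, and Section 3 applies with $d$ in place of $D$ in the schedule. If $d=1$, take $r=M/N$.

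If $d\ge2$, use the laws of Proposition 2.1 and repeat the proof of Proposition 5.1. A row used in at most $d-1$ trials contributes a polynomial of degree at most $k(d-1)<D$, so the reference experiment still reveals nothing about $\theta$. The only other change is that $n\ln2$ becomes $kn\ln2$ in (5.4).

q.e.d.

Finally, we compare with probabilistic DP. Let $V^*$ denote the optimal *expected* discounted cost. The upper bound below borrows the product of Bellman residuals and the optimistic selection of [16].

**Proposition 5.4** *Assume $\mathcal A$2.1 and $\mathcal A$2.2, and fix $A$, $p<1/2$, $M$ and $\beta$. There is $\delta_0=\delta_0(A,p)>0$ such that the following holds for each fixed $0<\delta<\delta_0$. Consider estimating $V^*$ within $\delta$, with probability at least $2/3$, on all systems where $V^*$ is constant on cells. For this problem, statements (a) and (b) of Proposition 5.2 hold with $A$ in place of $D$.*

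**Proof:** *Lower bounds.* Let $K=\{\rho\in[p,1/2]^A:\min_u\rho_u=p\}$. A polynomial vanishing on $K$ vanishes on each hyperplane $\rho_u=p$, and is therefore divisible by $\prod_u(\rho_u-p)$. Hence the vectors of nonconstant monomials of degree less than $A$, evaluated on $K$, lie in no affine hyperplane. Their convex hull has an interior point.

Take a finitely supported law on $K$ with that moment vector, and let $\nu_1$ be its translate by $\Delta(1,\dots,1)$. For sufficiently small $0<\Delta\le1/2-p$, the moment vector of $\nu_1$ remains in the hull. It is thus shared by a finitely supported law $\nu_0$ on $K$.

In the planted system, $V^*=p+\Delta\theta_j$ on $S_j$ for $j<M$, and $V^*=0$ on $S_M$. Put $\delta_0=\Delta/2$ and apply Proposition 5.1 with $d=A$.

*Upper bounds.* For $\bar J\in[0,H]^M$, define

$$\Psi_x(\bar J)=\prod_{u=1}^A\frac{E[c+\beta\bar J(y)\mid x,u]-\bar J(x)}{H}.\tag{5.8}$$

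Every factor lies in $[-1,1]$. The factor of an optimal control shows that $|\Psi_x(\bar J)|\le2\|\bar J-V^*\|_\infty$. On the other hand, suppose that $e=\max_x(V^*-\bar J)(x)>\delta$. This maximum is attained throughout some cell. On that cell every factor is at least $(1-\beta)e/H$, so $\Psi_x(\bar J)\ge(\delta/H^2)^A$.

Run the rounds of Section 3 with $A$ in place of $D$, starting each score at 1. In stage $u$, apply control $u$ and multiply the score by a random sign whose mean is $(c+\beta\bar J(y)-\bar J(x))/H$. As in Proposition 3.1, a cell selects a state with probability at least $2^{-A-3}$, and a selected state $x$ has expected score $\Psi_x(\bar J)$.

Put $\zeta=2^{-A-5}(\delta/H^2)^A\le\delta$. If $\|\bar J-V^*\|_\infty\le\zeta$, every cell has mean report at most $2\zeta$. If $e>\delta$, some cell has mean report at least $4\zeta$.

Test in turn each point of a finite $\zeta$-net of $[0,H]^M$, accepting it if all its average reports are below $3\zeta$. By Hoeffding's inequality, a number of rounds independent of $N$ ensures the following with probability at least $2/3$: a point within $\zeta$ of $V^*$ is accepted, and every accepted point satisfies $\bar J\ge V^*-\delta$. The coordinatewise minimum of the accepted points is then within $\delta$ of $V^*$.

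This uses $O(rN)$ trials and $O(r^{1-A}\ln(2/r))$ bits. Taking $r=(M/N)^{1/A}$ gives (a), and taking $r$ to be a small constant multiple of $n/N$ gives (b).

q.e.d.

For fixed $p<1/2$ and large $A$, Proposition 2.2 gives $D<A$. At small tolerances, the minimax values of a perfect partition can then be learned with polynomially fewer trials than the expected values.

## 6 Conclusion

We have found the number of trials and the memory needed to attain the minimax aggregation bound without a model, for equal cells, uniformly random starts and outcome probabilities bounded below. Both are determined by the sign degree of a single backup. For nondeterministic systems, aggregation can reduce the number of trials below the number of states, but only if the memory per cell grows with the reduction. A simulator that allows $D$ runs from each initial state removes the dependence of the number of trials on $N$, and one that allows $D-1$ runs does not.

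The bounds match up to constant factors when all parameters except $N$ are fixed, and up to polylogarithmic factors in $M$. We have not optimized their dependence on $\beta$, $\delta$, $A$ or $p$, and the constants in the upper bounds may be large. The results concern the estimation of the cost-to-go. Choosing a control from that estimate still requires information about the current state.

## A Appendix

In this appendix, we prove the information bound (5.4) and the estimates of the sign degree.

**Proposition A.1** *In the planted system, fix $\theta$, the seed, a time $t\le n$ and a set $F\subseteq S$. Let $r=n/N\le1/2$. Then*

$$\sum_{x\notin F}I(z_x;m_t\mid z_F)\le\min\Big\{n\ln2,\ s\ln2,\ \frac{C_0(s+1)}{\ln(1/r)}\Big\},$$

*where $C_0=4\max_{i}\sum_{a\in\operatorname{supp}\nu_i}1/\nu_i(a)$.*

**Proof:** The rows are independent, so the sum is at most $I(z_{S\setminus F};m_t\mid z_F)$. This is at most $s\ln2$. It is also at most $n\ln2$, since $m_t$ is determined by at most $n$ binary costs and by the initial states, which are independent of the rows.

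For the third bound, we use

$$\mathrm{kl}(a\|b)\ge\tfrac14(a-b)^2\ln(1/b),\qquad 0\le a\le1,\quad 0<b<1.\tag{A.1}$$

The function $v\mapsto\mathrm{kl}(v\|b)$ and its derivative vanish at $b$. Its second derivative is at least $b^{-1/2}\ge\frac12\ln(1/b)$ on $(0,\sqrt b\,]$, which proves (A.1) for $a\le\sqrt b$. Its first derivative is at least $\ln(v/b)$ for $v\ge b$. For $a>\sqrt b$, concavity of the logarithm therefore gives $\mathrm{kl}(a\|b)\ge\frac12(a-b)\ln(a/b)$, and (A.1) follows again.

Condition throughout on a value of $z_F$. Extend the initial states to an infinite independent sequence. Let $n'$ be an independent Poisson variable of mean $n$, and let $U=\{x_1,\dots,x_{n'}\}$. The events $\{x\in U\}$ are independent, each with probability $\lambda=1-e^{-r}\le r$. For $x\notin F$, let $Z_x=z_x$ if $x\in U$, and let $Z_x$ be a blank symbol otherwise. The variables $Z_x$ are independent.

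Fix a word $m$ with $\pi_m=\Pr\{m_t=m\}>0$, and consider the event $G=\{m_t=m,\ n'\ge n\}$. Since $n$ is a median of $n'$, $\Pr(G)\ge\pi_m/2$. Let $k_x$ be the relative entropy of the law of $Z_x$ given $G$ with respect to its unconditional law. Superadditivity of relative entropy with respect to a product law gives

$$\sum_{x\notin F}k_x\le\ln\frac1{\Pr(G)}\le\ln\frac2{\pi_m}.\tag{A.2}$$

Fix $x\notin F$, let $\nu$ be the law of its row, and for $a\in\operatorname{supp}\nu$ put

$$\Delta_a=\Pr\{Z_x=a\mid G\}-\lambda\nu(a),\qquad\bar\Delta=\sum_a\Delta_a.$$

By data processing and (A.1), $\Delta_a^2\le4k_x/\ln(1/r)$.

Let $\nu^m$ be the law of $z_x$ given $m_t=m$. It is also its law given $G$, since $n'$ is independent of $(z_x,m_t)$. If $n'\ge n$ and $x\notin U$, the row $z_x$ is not used in the first $t$ trials. Hence $G\cap\{x\notin U\}$ is independent of $z_x$, and

$$\nu^m(a)=\Pr\{Z_x=a\mid G\}+\Pr\{x\notin U\mid G\}\,\nu(a)=\nu(a)+\Delta_a-\nu(a)\bar\Delta.$$

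Bounding relative entropy by the chi-square divergence, we get

$$\mathrm{KL}(\nu^m\|\nu)\le\sum_a\frac{(\Delta_a-\nu(a)\bar\Delta)^2}{\nu(a)}=\sum_a\frac{\Delta_a^2}{\nu(a)}-\bar\Delta^2\le\frac{C_0k_x}{\ln(1/r)}.\tag{A.3}$$

Sum over $x$, apply (A.2), and average over $m$, using $\sum_m\pi_m\ln(2/\pi_m)\le(s+1)\ln2$. Averaging over $z_F$ completes the proof.

q.e.d.

**Proof of Proposition 2.2:**

(a) If $p>1/2$, then $I_p=\{0,1\}$ and $\sum_u\rho_u-A+\frac12$ separates the two sets.

If $p\le1/2$, the point $(\frac12,\frac12,1,\dots,1)$ of $K_1$ is the midpoint of the points $(0,1,1,\dots,1)$ and $(1,0,1,\dots,1)$ of $K_0$. Thus $D\ge2$.

If $p=1/2$, the quadratic $\frac12-\sum_u(1-\rho_u)(1-2\rho_u)$ separates the sets.

(b) Let $C_k$ be the Chebyshev polynomial of degree $k$, and put

$$\phi_k(v)=C_k\Big(\frac{1-2v}{1-2p}\Big).$$

Then $|\phi_k|\le1$ on $[p,1-p]$ and $\phi_k(0)=\cosh kg$.

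For the upper bound, take $k=\lceil g^{-1}\ln4A\rceil$ and $q(v)=(1-v)\phi_k(v)/\cosh kg$. We have $q(0)=1$ and $|q|<1/(2A)$ on $I_p\setminus\{0\}$. Hence $\frac12-\sum_uq(\rho_u)$ is negative on $K_0$ and positive on $K_1$.

For the lower bound, let $p=v_0<\dots<v_k=1-p$ be the points at which $\phi_k(v_i)=(-1)^i$. Lagrange interpolation gives

$$q(0)=\sum_il_i\,q(v_i),\qquad l_i=\prod_{j\ne i}\frac{v_j}{v_j-v_i},$$

for every polynomial $q$ of degree at most $k$. The sign of $l_i$ is $(-1)^i$. Taking $q=1$ and $q=\phi_k$ gives $\sum_il_i=1$ and $\sum_i|l_i|=\cosh kg$. The negative weights therefore have total absolute value $h=\sinh^2(kg/2)$, and the positive weights have total $1+h$.

Normalize these two sets of weights to probability laws $\mu_-$ and $\mu_+$ on $[p,1-p]$, and let $\omega$ be the unit mass at zero. Then $\omega+h\mu_-$ and $(1+h)\mu_+$ have the same moments up to degree $k$, and so do their $A$-fold products.

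For $Z\subseteq\{1,\dots,A\}$, let $\pi_Z$ be the product law with factor $\omega$ on $Z$ and $\mu_-$ elsewhere. It is supported on $K_0$ whenever $Z$ is nonempty. We have

$$(\omega+h\mu_-)^{\otimes A}=\sum_Zh^{A-|Z|}\pi_Z.\tag{A.4}$$

For a set $X$ of $k+1$ coordinates, the signed measure $\sum_{Z\subseteq X}(-1)^{|Z|}\pi_Z$ has the factor $\mu_--\omega$, of total mass zero, in every coordinate of $X$. Every monomial of degree at most $k$ omits some coordinate of $X$, and so integrates to zero against it.

Average this signed measure over all such $X$, multiply by $h^A$, and subtract the result from (A.4). The moments up to degree $k$ are unchanged. The coefficient of $\pi_\emptyset$ becomes zero. Every other coefficient is at least

$$h^{A-|Z|}-h^A\Big(\frac{k+1}{A}\Big)^{|Z|}\ge0,$$

because $(k+1)h\le A$. After division by $(1+h)^A$, we have a probability law on $K_0$ whose moments up to degree $k$ agree with those of $\mu_+^{\otimes A}$, a law on $K_1$. No polynomial of degree at most $k$ can therefore separate the sets.

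(c) If $p\le1/(2A^2)$, then

$$g/2\le\sinh(g/2)=\sqrt{p/(1-2p)}\le(2A^2-2)^{-1/2}.$$

Hence $\sinh((A-1)g/2)\le\sinh(1/\sqrt2)<1$, and (b) applies with $k=A-1$.

For fixed $p$ and large $A$, (b) applies with $k=\lfloor g^{-1}(\ln A-2\ln\ln A)\rfloor$. Together with the upper bound in (b), this gives the stated asymptotic formula.

q.e.d.
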